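# The Round Complexity of Private Matrix Completion: Tight Trade-offs Between Rounds and Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of aggregation are needed for low-rank matrix completion under user-level differential privacy. With $m$ items and polylogarithmically many ratings per user, known methods use about $m^{3/2}$ users in one round, or about $m$ users in polylogarithmically many rounds. We show that for noisy ratings, $\widetilde\Theta(m^{1+1/(T+1)})$ users are necessary and sufficient with $T$ rounds. More generally, we determine the number of users up to logarithmic factors for every privacy level $\varepsilon\le1$ and up to $\sqrt m$ ratings per user. The upper bound is an efficient over-parameterized alternating method that starts at random. The lower bound holds for every protocol built on secure sums or shuffling that stays private when a $1/(2T)$ fraction of the users is honest, with no limit on computation, message length or reuse of data. In particular, a near-linear number of users takes $\Theta(\log m/\log\log m)$ rounds, even when the ratings are exact.

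## 1 Introduction

Given ratings on a random subset of the entries of a low-rank matrix $M\in\mathbb R^{n\times m}$, matrix completion asks for an estimate of all of $M$. In a recommender system, the $n$ rows are users and the $m$ columns are items. Under user-level joint differential privacy (Kearns et al., 2014; Jain et al., 2018), each user may use her own ratings freely, but what the others learn must barely depend on them.

The main algorithms for this problem share one pattern (McSherry & Mironov, 2009; Jain et al., 2018; Chien et al., 2021). A server publishes a model, each user computes a statistic of her ratings, and the server obtains a noisy sum of these statistics. Differentially private gradient descent has the same form. We call each repetition a *round*. A round costs a pass over the data or, in a federated system, a run of secure aggregation (Bonawitz et al., 2017).

Chien et al. (2021) exhibit two ends of a trade-off. Private PCA (Dwork et al., 2014) finds the item subspace in one round, but uses about $m^{3/2}$ users. Their private alternating least squares method (DPALS), initialized by noisy power iteration, uses about $m$ users and polylogarithmically many rounds. They single out the small number of iterations as a reason why alternation suits privacy, and their tuned MovieLens models run for one to three steps. This leaves open whether alternation is needed at all, and what two or three rounds can achieve.

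In this work, we answer both questions. Let $k$ be the expected number of ratings per user, and define

$$
d_T=\frac{\sqrt k}{\varepsilon}+\frac{m^{1/(2T)}}{\varepsilon}+\Big(\frac{m}{\varepsilon^2k^{T-1}}\Big)^{\frac1{T+1}},\qquad n_T=\frac mk\,d_T. \tag{1}
$$

We show that constant error in $T$ rounds takes $\widetilde\Theta(n_T)$ users, that is, $\widetilde\Theta(d_T)$ ratings per item. Our contributions are as follows.

**An optimal algorithm for each number of rounds.** We give an alternating method that needs $\widetilde O(n_T)$ users (Sections 3 and 4). It handles any constant rank and starts at random. When rounds are scarce, its embeddings are polynomially wider than the rank.

**A matching lower bound.** No aggregation protocol does better by more than logarithmic factors (Section 5). For polylogarithmic $k$, the optimal exponents of $m$ for one, two and three rounds are $3/2$, $4/3$ and $5/4$. The proof shows that later rounds are limited by sampling noise as well as by privacy noise, even when the same ratings are reused.

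**Interaction is necessary for exact ratings.** In the noiseless model of Chien et al. (2021), we show that $m^{3/2}$ is optimal for one round, and that $\widetilde O(m)$ users require $\Omega(\log m/\log\log m)$ rounds (Section 5.1).

*Table 1. Users needed for constant error, with $\varepsilon$, rank, incoherence and condition number constant, and $k$ polylogarithmic.*

| Result | Rounds | Users |
|---|---|---|
| Private PCA (Dwork et al., 2014) | $1$ | $\widetilde O(m^{3/2})$ |
| DPALS (Chien et al., 2021) | polylog | $\widetilde O(m)$ |
| **Algorithm (Theorem 2)** | $T$ | $\widetilde O(m^{1+1/(T+1)})$ |
| **Lower bound, noisy ratings (Theorem 5)** | $T$ | $\widetilde\Omega(m^{1+1/(T+1)})$ |
| **Lower bound, exact ratings (Theorem 9)** | $T$ | $\widetilde\Omega(m^{1+1/(2T)})$ |

**Earlier lower bounds.** Balcer et al. (2021) and Cheu & Ullman (2021) bound one-round robust shuffle protocols by a reduction to pan-privacy. We borrow their device of padding an instance with uninformative users, and their user-by-user hybrid argument. The reduction itself cannot measure rounds, because a pan-private algorithm may adapt after every user. Beimel et al. (2020) separate one-round from two-round shuffle protocols, and Joseph et al. (2020) prove a round hierarchy in the local model using pointer chasing.

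Bounding the growth of knowledge about a planted vector, one round at a time, is the approach of Simchowitz et al. (2017) for matrix–vector queries and of Kacham & Woodruff (2023) for linear measurements. Those works limit the number of measurements, which is unlimited here. Score functions appear in the privacy lower bounds of Barnes et al. (2020) and Cai et al. (2023).

## 2 Background

### 2.1 Notation

For a matrix $A$, we write $A_i$ for its $i$-th row, viewed as a column vector, and $\|A\|$, $\|A\|_F$, $\sigma_r(A)$ for its spectral norm, Frobenius norm and $r$-th singular value. Let $\mathrm{sym}(A)=(A+A^\top)/2$, and let $\mathrm{off}(A)$ be $A$ with its diagonal set to zero. The map $\mathrm{clip}(A,\Gamma)$ projects onto the Frobenius ball of radius $\Gamma$. We write $a_+=\max\{a,0\}$. The letters $c,C$ denote positive universal constants.

### 2.2 Matrix Completion

**Assumption 1 ($\nu$-regularity).** The matrix $M\in[-1,1]^{n\times m}$ has rank $r$, and $\sigma_r(M)\ge\sqrt{nm}/\nu$.

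Let $V\in\mathbb R^{m\times r}$ hold the right singular vectors of $M$. Regularity gives $r\le\nu^2$ and $\|V_j\|\le\sqrt n/\sigma_r(M)\le\nu/\sqrt m$. A matrix that is $\mu$-incoherent with condition number $\kappa$, as in Chien et al. (2021), is $\mu^2r\kappa$-regular after rescaling.

**Assumption 2 (Random observations).** The ratings $Y_{ij}\in[-1,1]$ are independent with mean $M_{ij}$. Each is observed independently with probability $p$.

We put $k=pm$ and $d=pn$. The *record* of user $i$ consists of her set $\Omega_i$ of observed items and the vector $x_i\in\mathbb R^m$ of her ratings, with zeros outside $\Omega_i$. The ratings are *exact* if $Y=M$. An estimate is *$\zeta$-accurate* if $\mathbb E\|\widehat M-M\|_F^2\le\zeta^2nm$.

### 2.3 Private Aggregation Protocols

**Definition 3 (Aggregation protocol).** A $T$-round protocol starts with a public random string $z_0$. In round $t$, each user computes an element of an abelian group from her record, her private coins and $z_0,\dots,z_{t-1}$. The sum $z_t$ of these $n$ elements is published. At the end, each user predicts her row from her record and the transcript $z_0,\dots,z_T$.

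Users may run different programs and keep state between rounds. Summing histograms gives the multi-message shuffle model.

**Definition 4 (Privacy).** Let $n\ge2T$ and $h=\lfloor n/(2T)\rfloor$. A protocol is *$(\varepsilon,\delta)$-private* if the following holds for every set $H$ of $h$ users. The transcript, together with the records and coins of all users outside $H$, is $(\varepsilon,\delta)$-differentially private with respect to replacing the record of one user in $H$.

This is privacy against semi-honest coalitions of size $n-h$ (Beimel et al., 2020), and it implies joint differential privacy. For $T=1$, it asks for privacy when half of the users are honest. Note that $n/h\le4T$.

The definition also covers a trusted server that adds Gaussian noise to sums, as in DPALS. Splitting the noise equally among the users leaves the law of the transcript unchanged, and any $h$ users supply at least a $1/(4T)$ fraction of its variance. Suppose the usual sensitivity accounting gives $(\alpha,\alpha\rho^2)$-Rényi privacy for all $\alpha>1$. Then the protocol is private with $\varepsilon=C\rho\sqrt{T\log(1/\delta)}$, provided this is at most $1$.

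## 3 DPWA: Private Wide Alternation

### 3.1 Algorithm

Given $r$, $\nu$ and a target accuracy $\zeta\in(0,1)$, set

$$
\Lambda=\frac{\nu\log(nm/\delta)}{\zeta},\qquad g=\min\{\varepsilon d_T,\sqrt{d_Tk}\},\qquad b=\big\lceil\Lambda^3(\varepsilon d_T/g)^2\big\rceil,
$$

$$
\tau=\Lambda^2\sqrt{m/k},\qquad \Gamma=\Lambda^3k\sqrt b,\qquad \sigma=\frac{3\Gamma\sqrt{\log(nm/\delta)}}{\varepsilon},\qquad \omega=\frac{2T\Lambda^3g}{dk}.
$$

Here $b$ is the width of the item embeddings, and $g$ is the factor by which a round amplifies the signal.

> **Algorithm 1: DPWA**
>
> 1. The public string assigns each user independently and uniformly to one of $2T$ cohorts $\mathcal G_1,\mathcal G_1',\dots,\mathcal G_T,\mathcal G_T'$. It also gives $W^0\in\mathbb R^{m\times b}$ with i.i.d. $\mathcal N(0,1/9)$ entries.
> 2. For $t=1,\dots,T$, form two sums in parallel:
>    - Each $i\in\mathcal G_t$ adds $\mathrm{clip}(\mathrm{off}(x_ix_i^\top)W^{t-1},\Gamma)$ to the first sum. Each $i\in\mathcal G_t'$ adds the same expression to the second.
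>    - Every user adds independent $\mathcal N(0,\sigma^2/h)$ noise to every entry of both sums.
>    - Let $X,X'$ be the two sums multiplied by $\omega$.
>    - If $t<T$, set $W^t=X\big(I+\mathrm{sym}(X^\top X')/\tau^2\big)^{-1/2}$. Set $W^t=0$ if the matrix in parentheses is not positive definite.
> 3. Let $\widehat P$ project onto the top $r$ left singular vectors of the last $X$. User $i$ predicts $\widehat Px_i/p$, with entries truncated to $[-1,1]$.

Each user forms the embedding $(W^{t-1})^\top x_i$, and the sum turns user embeddings back into item embeddings. This is a noisy block power method (Hardt & Price, 2014) with the standard deletion of the diagonal. Two choices make it optimal.

**Width.** A user's message has norm about $k\sqrt b$. We take $b$ large enough that the privacy noise is at least comparable to the sampling noise. The extra columns then come at no cost in noise, and they increase the initial overlap with $V$ by a factor $\sqrt b$.

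**Normalization.** A strong signal direction would inflate the messages before the weak directions have been found. The product $X^\top X'$ of two independent estimates measures the signal while it is still far below the noise. The update uses it to cap each direction near $\tau$, without an extra round.

### 3.2 Computational Complexity

A user computes her statistic in time $O(|\Omega_i|b)$, and her noise in time $O(mb)$ per round. Given the sums, the server needs time $O(mb^2)$ per round. In the setting of Table 1, $b=\widetilde O(m^{1/(T+1)})$.

### 3.3 Privacy Guarantee

**Theorem 1 (Privacy guarantee).** *For $\varepsilon\le1$ and $\delta\in(0,1)$, Algorithm 1 is $(\varepsilon,\delta)$-private.*

*Proof.* A record enters one sum in one round, with sensitivity $2\Gamma$. The users in $H$ add noise of variance $\sigma^2$ to that sum. The Gaussian mechanism is $(\varepsilon,\delta)$-private when $\sigma>2\Gamma\sqrt{2\log(1.25/\delta)}/\varepsilon$ (Dwork & Roth, 2014), which holds here. The rest of the coalition's view depends on the record only through that sum. ∎

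## 4 Convergence Guarantee for DPWA

**Theorem 2 (Utility guarantee).** *There is a universal constant $C_\star$ with the following property. Suppose Assumptions 1 and 2 hold, $m\ge C_\star$, $\varepsilon\le1$, $T\le\log m$, and*

$$\Lambda^{C_\star}\le k\le\sqrt m,\qquad n\ge\Lambda^{C_\star}n_T .$$

*Then Algorithm 1 is $\zeta$-accurate.*

**Remark 1.** For constant $\varepsilon$, the bound has three regimes:

$$
n_T\asymp\begin{cases}m^{1+1/(T+1)}\,k^{-2T/(T+1)}, & k\le m^{1/(2T)},\\ m^{1+1/(2T)}/k, & m^{1/(2T)}\le k\le m^{1/T},\\ m/\sqrt k, & k\ge m^{1/T}.\end{cases}
$$

Further rounds stop helping at $T=\lceil\log m/\log k\rceil$. For example, with $k=\sqrt m$, two rounds and $\widetilde O(m^{3/4})$ users suffice.

**Remark 2.** The dependence on $\nu$ and $1/\zeta$ is polynomial, with an exponent independent of $T$. We do not claim that this exponent is optimal.

**Proof sketch.** Call $W\in\mathbb R^{m\times b}$ *tame* if

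$$\|W\|\le\sqrt m,\qquad\max_j\|W_j\|\le\sqrt b,\qquad\|V^\top W\|\le2\tau .$$

For a cohort $\mathcal G$, let $\Sigma_{\mathcal G}=\frac{2T}{nm}\sum_{i\in\mathcal G}V^\top M_iM_i^\top V$. When this cohort receives $W$, write its rescaled sum, without clipping, as

$$X=VB+E,\qquad B=\Lambda^3g\,\Sigma_{\mathcal G}V^\top W. \tag{2}$$

The first lemma below bounds the error $E$. The second shows that the signal grows by a factor $g$ per round until it reaches the cap. In round $T$ the signal dominates $E$, so $\widehat P$ is accurate. Both lemmas assume the hypotheses of Theorem 2, and "w.h.p." means with probability at least $1-(nm)^{-a}$ for a suitably large fixed $a$. The proofs are in Appendix A.

**Lemma 3.** *Fix a cohort and tame matrices $W$ and $Q$, and let $\eta=\zeta/100$. W.h.p., no message is clipped and*

$$\|E\|\le\eta\sqrt m,\qquad \max_j\|E_j\|\le\eta\sqrt b,\qquad\|V^\top E\|\le\eta\sqrt{bk}.$$

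*If $T\ge2$, then also $\|Q^\top E\|\le\eta\sqrt{mb}$ w.h.p.*

**Lemma 4.** *W.h.p., for all $0\le t<T$, the matrix $W^t$ is tame and $\sigma_r(V^\top W^t)\ge\frac14\min\{g^t\sqrt b,\tau\}$.*

## 5 Lower Bound for Aggregation Protocols

**Theorem 5 (Lower bound).** *There is a universal constant $C$ with the following property. Let $m\ge C$, $1\le k\le m/C$, $\varepsilon\le1$, $\delta\le(nm)^{-5}$ and $n\ge2T$. If an $(\varepsilon,\delta)$-private $T$-round protocol is $0.1$-accurate on all $5$-regular instances of rank one, then*

$$n\ge\frac{n_T}{C\,T^2\log^4(nm)} .$$

**Remark 3.** Theorems 2 and 5 match up to logarithmic factors throughout the range of Theorem 2, for constant $\nu\ge5$, constant $\zeta\le0.1$ and polynomially small $\delta$. In the setting of Table 1, each of the first constantly many rounds saves a polynomial factor, and $\widetilde O(m)$ users take $\Theta(\log m/\log\log m)$ rounds.

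**Remark 4.** Some resistance to collusion must be assumed. With an honest majority, two rounds of shuffling can simulate any trusted curator (Beimel et al., 2020). Without collusion, one round can (Bitansky et al., 2025).

**Proof sketch.** Draw $v\sim\mathcal N(0,I_m)$ and put $\theta_j=\frac12\sin v_j$. An *informative* user has row $u\theta$, where $u$ is her own uniform sign. A *null* user has row $0$. Ratings take values $\pm1$, so a record is a vector $x\in\{0,\pm1\}^m$. If $P_0$ is the law of a null record, an informative record has law

$$P_\theta(x)=P_0(x)\,\mathbb E_u\prod_j(1+u\theta_jx_j).$$

The induction reveals more than the transcript. A *design* consists of a pool $A\subseteq[n]$, a number $a\le|A|$, and a partition of the other users into blocks. A hidden, uniformly random set of $a$ users in the pool is informative. All other users are null. The design has *depth* $t$ if $|A|-a\ge th$.

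The *view* $Z_t$ lists $z_0$ and the sums of the messages over the pool and over each block in rounds $1,\dots,t$. Its *score* is $S_t=\nabla_v\log q_v(Z_t)$, where $q_v$ is its likelihood. We call a random variable $Z$ *$(K,\eta)$-blind* if one can couple it with some $v'\sim\mathcal N(0,I_m)$, independent of $Z$, so that $\mathbb E(\|v-v'\|-K)_+\le\eta$.

A small score implies blindness, by the transport argument of Otto & Villani (2000).

**Lemma 6.** *Suppose the likelihood of $Z$ is a positive trigonometric polynomial in $v$, and its score $S$ satisfies $\mathbb E(\|S\|-K)_+\le\eta$. Then $Z$ is $(K,\eta)$-blind.*

To bound the score, we hide one informative user among $h-1$ null users and reveal the sums of this group. Her record then acts through a likelihood ratio $L(x)$, which knows about $v$ only through the first $t-1$ rounds. Privacy keeps $L$ close to $1$, so the next lemma applies.

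**Lemma 7.** *Let $|f|\le2\varepsilon$, and let $G(\theta)=\mathbb E_{P_\theta}f$ for $\theta\in[-\frac12,\frac12]^m$. Then:*

*(a) $\|\nabla^sG(\theta)\|_F\le C\varepsilon p^{s/2}$ for $s=1,2,3$.*

*(b) $\nabla^2G(0)=\mathbb E_{P_0}[f(x)\,\mathrm{off}(xx^\top)]$.*

*(c) Let $\ell\ge1$, $v'\sim\mathcal N(0,I_m)$ and $\theta'=\frac12\sin v'$. With probability at least $1-2e^{-\ell}$,*

$$\|\nabla G(\theta')\|\le C\varepsilon p\sqrt\ell,\qquad\|\nabla^2G(\theta')-\nabla^2G(0)\|_F\le C\varepsilon p^{3/2}\sqrt\ell .$$

These bounds alone let the score grow by a factor $\varepsilon d$ per round, which gives only the exponent $1/(2T)$. The main step is a second constraint on $L$. When the whole group is null, $LP_0$ is the posterior mean of its empirical distribution. The Hessian in (b) is therefore essentially a conditional expectation of a sample covariance matrix with its diagonal removed. Its spectral norm is small whatever the protocol does, and this limits the growth to $\sqrt{dk}$.

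**Lemma 8.** *Under the hypotheses of Theorem 5, let $\lambda=\varepsilon d$, $\ell=5\log(nm)$ and $1\le t\le T$. In every design of depth $t$,*

$$\mathbb E\|S_t\|\le C\lambda\sqrt{m/k}+1 .$$

*Suppose also that $Z_{t-1}$ is $(K,\eta)$-blind in every design of depth $t-1$. Then $\mathbb E(\|S_t\|-K')_+\le C\lambda\eta+1/(nm)$ in every design of depth $t$, where*

$$K'=C\lambda\sqrt\ell+CK\min\Big\{\lambda,\ T\ell^2(\sqrt{dk}+k)+\lambda\sqrt p\,(\sqrt\ell+K)\Big\}.$$

After $T$ rounds the score is thus at most about $\lambda\min\{\lambda,\sqrt{dk}\}^{T-1}$. Accuracy requires a score of order $\sqrt m$. Together with the first bound of Lemma 8, this gives the three terms of (1). See Appendix B for the full proof.

### 5.1 Exact Ratings

With exact ratings, the likelihood is not smooth, and null records no longer resemble informative ones. A discrete version of the argument still gives a polynomial lower bound for every fixed $T$.

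**Theorem 9 (Exact ratings).** *Let the parameters be as in Theorem 5, with $T\le\log m$. If an $(\varepsilon,\delta)$-private $T$-round protocol is $0.1$-accurate on all $2$-regular rank-one instances with exact ratings, then*

$$n\ge\frac{c\,m^{1+1/(2T)}}{\varepsilon k^{3/2}} .$$

The proof is in Appendix C. For polylogarithmic $k$, the bound is tight at $T=1$, and it shows that $\widetilde O(m/\varepsilon)$ users require $\Omega(\log m/\log\log m)$ rounds.

## 6 Conclusion

We determined, up to logarithmic factors, how the number of users in private matrix completion depends on the number of aggregation rounds. Reaching a near-linear number of users from polylogarithmically many ratings each requires an almost logarithmic number of rounds. With fewer rounds, widening the embeddings attains the best possible bound.

Two gaps remain. For exact ratings and $T\ge2$, we place the optimal exponent only between $1+1/(2T)$ and $1+1/(T+1)$. Our lower bounds also do not cover general protocols whose privacy needs an honest fraction between $1/(2T)$ and $1/2$.

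## A Proofs from Section 4

We use two standard tools here and in Appendix B.

*Matrix Bernstein* (Tropp, 2015, Theorem 6.1.1). Let $A_i$ be independent centered $d_1\times d_2$ matrices with $\|A_i\|\le R$. Suppose $\|\sum\mathbb EA_iA_i^\top\|$ and $\|\sum\mathbb EA_i^\top A_i\|$ are at most $s^2$. Then $\|\sum A_i\|\le2s\sqrt u+2Ru$ with probability at least $1-(d_1+d_2)e^{-u}$.

*Gaussian concentration* (Vershynin, 2010). An $R$-Lipschitz function of a standard Gaussian vector exceeds its mean by $R\sqrt{2u}$ with probability at most $e^{-u}$. For $d_1\ge d_2$, the singular values of a standard Gaussian $d_1\times d_2$ matrix lie within $\sqrt{d_2}+\sqrt{2u}$ of $\sqrt{d_1}$ with probability at least $1-2e^{-u}$.

In this appendix, $\lesssim$ hides a power of $\Lambda$ whose exponent does not depend on $C_\star$. Since $m\ge C_\star$, we may assume that $\Lambda$ exceeds any fixed constant. Also $T,\nu\le\Lambda$.

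By (1) and $k\le\sqrt m$, we have $g\le\varepsilon d_T\le3\sqrt m$, and $g\le3m^{1/3}$ if $T\ge2$. The last two terms of (1) give $\varepsilon d_Tg^{T-1}\ge\sqrt m$. Moreover, $(\varepsilon d_T/g)^2=\max\{1,\varepsilon^2d_T/k\}\le3m/k^2$, so $\Lambda^3\le b\le\Lambda^4m/k^2$. Therefore

$$
g\ge\sqrt k,\qquad g^T\sqrt b\ge\sqrt m,\qquad \max\{bk,\sqrt{mb}\}\le\tau^2,\qquad b\le m/k\le n. \tag{3}
$$

### A.1 Proof of Lemma 3

We have $\mathbb E\,\mathrm{off}(x_ix_i^\top)=p^2\,\mathrm{off}(M_iM_i^\top)$. Hence

$$E=\omega S+\omega\Xi-D_0W.$$

Here $S$ is the centered sum of the unclipped statistics, $\Xi$ is the Gaussian noise, and $D_0$ is diagonal with $\|D_0\|\le\omega p^2n\lesssim g/m$.

**One user.** W.h.p., $\|x_i\|^2\le|\Omega_i|\le2k$. For tame $Q$, the vector $Q^\top x_i=\sum_jx_{ij}Q_j$ has mean of norm at most $p\sqrt m\,\|V^\top Q\|\le2\Lambda^2\sqrt k$. Its covariance is at most $pQ^\top Q\preceq kI$. With Bernstein's inequality, this gives

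$$\|\mathbb E\,Q^\top x_ix_i^\top Q\|\lesssim k,\qquad\|Q^\top x_i\|\le\Lambda^2\sqrt{kb}\quad\text{w.h.p.}$$

The same holds for $W$. A user's statistic thus has Frobenius norm at most $\|x_i\|\|W^\top x_i\|+\sqrt{|\Omega_i|b}\le\Gamma$, and is not clipped.

Below, we apply Bernstein's inequality to summands truncated to the events on which such norm bounds hold. The summands are always polynomially bounded in $m$, so truncation changes their means negligibly.

**Sampling error.** We claim that w.h.p., coordinate by coordinate,

$$
\big(\|S\|,\ \max_j\|S_j\|,\ \|V^\top S\|,\ \|Q^\top S\|\big)\lesssim\sqrt{dk}\,\big(\sqrt m,\ \sqrt b,\ \sqrt{bk},\ \sqrt{mb}\big). \tag{4}
$$

Row $j$ of $S$ is the centered sum of the vectors $x_{ij}\sum_{j'\ne j}x_{ij'}W_{j'}$. The two factors are independent, and the second has norm $\lesssim\sqrt{kb}$. The total variance is $\lesssim dkb$, which proves the row bound.

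For the other three bounds, write $S=S^{(1)}-S^{(2)}$. Here $S^{(1)}$ is the centered sum of $x_i(W^\top x_i)^\top$, and $S^{(2)}=(D-\mathbb ED)W$ with $D=\mathrm{diag}(\sum_ix_{ij}^2)$.

Suppose a matrix $R$ satisfies $\|R^\top x_i\|\lesssim a_1$ w.h.p. and $\|\mathbb ER^\top x_ix_i^\top R\|\lesssim a_2^2$. Bernstein's inequality gives

$$\|R^\top S^{(1)}\|\lesssim\sqrt n\,(a_1\sqrt k+a_2\sqrt{kb})+a_1\sqrt{kb}.$$

Using $k\sqrt n=\sqrt{dkm}$ and (3), we obtain the following.

| $R$ | $a_1$ | $a_2$ | Resulting bound |
|---|---|---|---|
| $I$ | $\sqrt k$ | $\sqrt{pk}$ | $\sqrt{dk}\sqrt m$ |
| $V$ | $k/\sqrt m$ | $k/\sqrt m$ | $\sqrt{dk}\sqrt{bk}$ |
| $Q$ | $\sqrt{kb}$ | $\sqrt k$ | $\sqrt{dk}\sqrt{mb}$ |

Next, $\|D-\mathbb ED\|\lesssim\sqrt d$, so $\|S^{(2)}\|\lesssim\sqrt{dm}$. For $R\in\{Q,\sqrt mV\}$, we have $\|R\|\le\sqrt m$ and $\|R_j\|\le\sqrt b$. The sum

$$R^\top S^{(2)}=\sum_{i,j}(x_{ij}^2-\mathbb Ex_{ij}^2)R_jW_j^\top$$

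has terms of norm at most $b$ and matrix variance at most $dmb$. Its norm is therefore $\lesssim\sqrt{dmb}$. This proves (4).

**Combining the terms.** The entries of $\Xi$ have standard deviation $\sigma\sqrt{n/h}\lesssim k\sqrt b/\varepsilon$. By Gaussian concentration, $\Xi$ satisfies (4) with $k\sqrt b/\varepsilon$ in place of $\sqrt{dk}$. Since $\omega\lesssim g/(dk)$, the combined factor for $\omega(S+\Xi)$ is

$$\lesssim\frac g{\sqrt{dk}}+\frac{g\sqrt b}{\varepsilon d}\lesssim\sqrt{\frac{d_T}d}+\frac{d_T}d\le2\Lambda^{-C_\star/2}.$$

For $D_0W$, the four norms are $\lesssim1$, $\sqrt{b/m}$, $1$ and $g$. In the last case $T\ge2$, so $g\le3m^{1/3}$. As $m\ge k\ge\Lambda^{C_\star}$, all the claimed bounds hold for large $C_\star$. ∎

### A.2 Proof of Lemma 4

The matrix $\Sigma=V^\top M^\top MV/(nm)$ satisfies $\nu^{-2}I\preceq\Sigma\preceq I$. By Bernstein's inequality, w.h.p. every cohort has $\|\Sigma_{\mathcal G}-\Sigma\|\lesssim n^{-1/2}$. Thus, for all cohorts $\mathcal G,\mathcal G'$,

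$$\Sigma_{\mathcal G}\succeq I/(2\nu^2),\qquad\|\Sigma_{\mathcal G'}\Sigma_{\mathcal G}^{-1}-I\|\le\eta. \tag{5}$$

Since $r\le\Lambda^2$ and $\Lambda^3\le b\le m$, Gaussian concentration shows that $W^0$ is tame and $\sigma_r(V^\top W^0)\ge\sqrt b/4$.

Assume the claim for $W^{t-1}$, and write $X=VB+E$ and $X'=VB'+E'$ as in (2). By (5) and $\Lambda^3\ge8\nu^2$,

$$\sigma_r(B)\ge\min\{g^t\sqrt b,\ g\tau\}. \tag{6}$$

Given the past, the two cohorts have fresh records, and $E$ and $E'$ are independent. By Lemma 3 and (3), $E'$ is tame. We may therefore apply Lemma 3 to $E$ with $Q=E'$. For every unit vector $y$, (3) and (5) then give

$$
\big|\langle Xy,X'y\rangle-\|By\|^2\big|\le\eta\|By\|^2+3\eta\tau\|By\|+\eta\tau^2\le3\eta\,(\|By\|^2+\tau^2).
$$

So $N=(I+\mathrm{sym}(X^\top X')/\tau^2)^{-1/2}$ exists, and $N^2$ lies between $\frac12$ and $2$ times $(I+B^\top B/\tau^2)^{-1}$ in the positive semidefinite order.

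The eigenvalues of $B(I+B^\top B/\tau^2)^{-1}B^\top$ are $s^2/(1+s^2/\tau^2)$, where $s$ ranges over the singular values of $B$. Hence

$$\|N\|\le\sqrt2,\qquad\|BN\|\le\sqrt2\,\tau,\qquad\sigma_r(BN)\ge\tfrac12\min\{g^t\sqrt b,\tau\}.$$

Now $W^t=VBN+EN$. By Lemma 3,

$$\|W^t\|\le\sqrt2(\tau+\eta\sqrt m),\qquad\|W^t_j\|\le\sqrt2\Big(\frac{\nu\tau}{\sqrt m}+\eta\sqrt b\Big),\qquad\|V^\top W^t\|\le\sqrt2(1+\eta)\tau .$$

As $\tau/\sqrt m=\Lambda^2/\sqrt k$ and $k\ge\Lambda^{C_\star}$, the matrix $W^t$ is tame. Finally,

$$\sigma_r(V^\top W^t)\ge\sigma_r(BN)-\sqrt2\eta\sqrt{bk},$$

and $\sqrt{bk}\le\min\{g\sqrt b,\tau\}$ by (3). This completes the induction. ∎

### A.3 Proof of Theorem 2

By Lemma 4, inequality (6) also holds for $t=T$. By (3), it gives $\sigma_r(B)\ge\sqrt m$.

We have $\|(I-\widehat P)X\|=\sigma_{r+1}(X)\le\|E\|\le\eta\sqrt m$. Thus $\|(I-\widehat P)VB\|\le2\eta\sqrt m$, and $\|(I-\widehat P)V\|\le2\eta$.

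Let $Y_\Omega$ be the matrix with rows $x_i$. Truncation only reduces the error, so

$$\|\widehat M-M\|_F\le2\eta\sqrt{nm}+\sqrt r\,\|Y_\Omega/p-M\|.$$

By Bernstein's inequality, the last term is $\lesssim\sqrt{nm}\,(k^{-1/2}+d^{-1/2})$ w.h.p., which is at most $\eta\sqrt{nm}$. On the failure events the squared error is at most $4nm$, so they contribute negligibly to its expectation. ∎

## B Proofs from Section 5

Records in the hard instances range over a finite set. We write likelihoods as probabilities. For continuous (standard Borel) messages, read them as densities with respect to the sum of the corresponding laws over all values of the records. Every view has a likelihood that is a positive trigonometric polynomial in $v$, because $P_\theta(x)$ is one.

### B.1 Proof of Lemma 6

Fix the value of $Z$. Let $f$ be the posterior density of $v$ with respect to the standard Gaussian measure $\gamma$, so that $S=\nabla\log f(v)$. Let $f_s=O_sf$, where

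$$O_sf(y)=\int f\big(e^{-s}y+\sqrt{1-e^{-2s}}\,y'\big)\,d\gamma(y')$$

is the Ornstein–Uhlenbeck semigroup. Then $\partial_s(f_s\gamma)=\mathrm{div}(f_s\gamma\,\nabla\log f_s)$.

The function $f$ is smooth, periodic and positive. So the field $\nabla\log f_s$ is Lipschitz and decays uniformly like $e^{-s}$. The solution of $\dot v_s=-\nabla\log f_s(v_s)$ with $v_0=v$ therefore has law $f_s\gamma$. It converges to a limit $v'$ with law $\gamma$. This holds for every value of $Z$, so $v'$ is independent of $Z$.

Let $\Phi(y)=(\|y\|-K)_+$, which is convex. We have $e^s\nabla\log f_s=O_s(f\nabla\log f)/O_sf$. Jensen's inequality and the invariance of $\gamma$ give

$$\int\Phi(e^s\nabla\log f_s)\,f_s\,d\gamma\le\int\Phi(\nabla\log f)\,f\,d\gamma .$$

Since $v-v'=\int_0^\infty e^{-s}\,[e^s\nabla\log f_s(v_s)]\,ds$, a second use of Jensen's inequality gives $\mathbb E\Phi(v-v')\le\mathbb E\Phi(S)\le\eta$. ∎

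### B.2 Proof of Lemma 7

Given $u$, the variables $\chi_j=ux_j/(1+u\theta_jx_j)$ are independent and centered, with variance $p/(1-\theta_j^2)\le4p/3$. The function $G$ is multilinear, and $\partial_JG=\mathbb E[f\prod_{j\in J}\chi_j]$ for every set $J$. Bessel's inequality for each $u$ gives

$$\sum_{|J|=s}(\partial_JG)^2\le4\varepsilon^2(4p/3)^s,$$

which proves (a).

Write $x_J=\prod_{j\in J}x_j$ and $c_J=\mathbb E_{P_0}[fx_J]$. Under $P_0$, the functions $x_J$ are orthogonal with squared norms $p^{|J|}$. Thus

$$G(\theta)=\sum_{|J|\text{ even}}c_J\theta_J,\qquad\sum_Jc_J^2\,p^{-|J|}\le4\varepsilon^2. \tag{7}$$

This proves (b).

The coordinates of $\theta'$ are independent and centered, with variance at most $1/4$. Summing over even $|J|$, we get

$$\mathbb E\|\nabla G(\theta')\|^2\le\sum_{|J|\ge2}|J|\,4^{1-|J|}c_J^2\le C\varepsilon^2p^2,$$

$$\mathbb E\|\nabla^2G(\theta')-\nabla^2G(0)\|_F^2\le\sum_{|J|\ge4}|J|^2\,4^{2-|J|}c_J^2\le C\varepsilon^2p^4 .$$

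By (a), the two norms are Lipschitz in $v'$, with constants $C\varepsilon p$ and $C\varepsilon p^{3/2}$. Gaussian concentration gives (c). ∎

### B.3 Proof of Lemma 8

If $a=0$, the score vanishes. Assume $a\ge1$.

**Step 1: isolating one user.** Let $s_v(x)=\nabla_v\log P_\theta(x)$. Its $j$-th coordinate is at most $|x_j|$ in absolute value, so $\|s_v(x)\|\le\sqrt m$. Let $\iota$ be a uniformly random informative user. Differentiating the likelihood gives

$$S_t=a\,\mathbb E[s_v(x_\iota)\mid Z_t,v]. \tag{8}$$

Let $H$ consist of $\iota$ and $h-1$ uniformly chosen null users of the pool. Given $H$, the user $\iota$ is uniform in $H$. Independently, the other informative users form a uniform $(a-1)$-subset of $A\setminus H$.

Let $w_s$ be the sum of the messages of $H$ in round $s$, and put

$$Z_t^+=(Z_t,H,w_{\le t}),\qquad U=(H,z_{<t},w_{\le t}).$$

Let $\mathbb Q$ be the same experiment, except that $x_\iota$ is drawn from $P_0$. Given $H$, it is a design with pool $A\setminus H$, with $a-1$ informative users, and with the extra block $H$. This design has depth $t-1$.

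Users communicate only through the transcript. So the probability of the revealed sums, given all records, factors as $\phi(x_H)\psi(x_{[n]\setminus H})$. Here $\phi(x_H)$ is the probability that $H$ produces $w_{\le t}$ when it holds $x_H$ and is fed $z_{<t}$. The function $\phi$ is determined by $U$.

Under $\mathbb Q$, the posterior of $x_H$ given $(Z_t^+,v)$ is thus proportional to $P_0^{\otimes H}\phi$. The index $\iota$ remains uniform in $H$ and independent of $x_H$. Hence

$$L(x)=\frac{\mathbb Q(x_\iota=x\mid Z_t^+,v)}{P_0(x)}=\frac1{hP_0(x)}\sum_{i\in H}\mathbb Q(x_i=x\mid U) \tag{9}$$

is a function of $U$ alone.

By Bayes' rule, setting $x_\iota=x$ gives $(Z_t^+,v)$ the density $L(x)$ with respect to $\mathbb Q$. The true experiment therefore has density $F(v)=\mathbb E_{x\sim P_\theta}L(x)$, and in it

$$\mathbb E[s_v(x_\iota)\mid Z_t^+,v]=\nabla F(v)/F(v).$$

By (8) and Jensen's inequality, for every $R\ge0$,

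$$\mathbb E(\|S_t\|-R)_+\le\mathbb E_{\mathbb Q}\big(n\|\nabla F\|-RF\big)_+. \tag{10}$$

**Step 2: using privacy.** The coalition outside $H$ can compute $U$. Apply Definition 4 and average over $H$, $\iota$ and the records. This shows that, given $v$, the law of $U$ with $x_\iota=x$ and its law under $\mathbb Q$ are $(\varepsilon,\delta)$-indistinguishable.

Let $\widetilde L$ be $L$ truncated to $[e^{-\varepsilon},e^\varepsilon]$. It follows that

$$\mathbb E_{\mathbb Q}\big[\,|L(x)-\widetilde L(x)|\ \big|\ v\big]\le2\delta\quad\text{for all }x. \tag{11}$$

Define $G$ as in Lemma 7 with $f=\widetilde L-1$, and let $\xi=\mathbb E_{x\sim P_\theta}|L-\widetilde L|$. Then $F\ge1/e-\xi$ and $\|\nabla F(v)\|\le\|\nabla G(\theta)\|+\sqrt m\,\xi$.

The left side of (10) vanishes if $R>n\sqrt m$. So, for every $R\ge0$,

$$\mathbb E(\|S_t\|-R)_+\le\mathbb E_{\mathbb Q}\big(n\|\nabla G(\theta)\|-R/e\big)_++4n\sqrt m\,\delta. \tag{12}$$

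By Lemma 7(a), $n\|\nabla G\|\le Cn\varepsilon\sqrt p=C\lambda\sqrt{m/k}$. This proves the first claim.

**Step 3: using sampling noise.** By (9),

$$\mathbb E_{x\sim P_0}[L(x)\,\mathrm{off}(xx^\top)]=\mathbb E_{\mathbb Q}[\bar Y\mid U],\qquad\bar Y=\frac1h\sum_{i\in H}\mathrm{off}(x_ix_i^\top). \tag{13}$$

Under $\mathbb Q$, the summands of $\bar Y$ are i.i.d., with $\mathbb E\,\mathrm{off}(xx^\top)^2=(m-1)p^2I\preceq pkI$. Each has norm at most $\|x_i\|^2$, which exceeds $C(k+\ell)$ with probability at most $e^{-\ell}$. By sign symmetry, the summands stay centered after truncating $\|x_i\|^2$ at this level. Bernstein's inequality gives

$$\|\bar Y\|\le\alpha:=C\sqrt{pk\ell/h}+C(k+\ell)\ell/h,$$

except with probability $(n+2m)e^{-\ell}$. Also $\|\bar Y\|\le m$ always.

Combining Lemma 7(b), (11), (13) and Jensen's inequality, we obtain

$$\mathbb E_{\mathbb Q}\big(\|\nabla^2G(0)\|-\alpha\big)_+\le m(n+2m)e^{-\ell}+2m\delta .$$

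Since $\alpha\ge1/n$ and $\delta\le e^{-\ell}$, Markov's inequality gives $\|\nabla^2G(0)\|\le2\alpha$, except with probability $Cn^2m^2e^{-\ell}$. Note that $n\alpha\le CT\ell^2(\sqrt{dk}+k)$.

**Step 4: using the earlier rounds.** Work under $\mathbb Q$ and condition on $H$. By hypothesis, $Z_{t-1}^+$ is $(K,\eta)$-blind.

Given $Z_{t-1}^+$, the records and coins of $H$ are independent of $v$, by the factorization in Step 1. So $w_t$ can be generated from $Z_{t-1}^+$ using fresh randomness, and $U$ is also $(K,\eta)$-blind. Let $v'$ be the corresponding vector. Then $\theta'=\frac12\sin v'$ is independent of $G$, and $\|\theta-\theta'\|\le\|v-v'\|$.

Suppose the events of Step 3 and Lemma 7(c) hold. Consider the segment from $\theta'$ to $\theta$. By Lemma 7(a), $\|\nabla^2G\|\le C\varepsilon p$ on all of it. Within distance $K$ of $\theta'$, the bound on $\nabla^3G$ also gives $\|\nabla^2G\|\le2\alpha+C\varepsilon p^{3/2}(\sqrt\ell+K)$. Integrating along the segment,

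$$\|\nabla G(\theta)\|\le C\varepsilon p\sqrt\ell+K\min\big\{C\varepsilon p,\ 2\alpha+C\varepsilon p^{3/2}(\sqrt\ell+K)\big\}+C\varepsilon p\,(\|v-v'\|-K)_+ .$$

After multiplication by $n$, the first two terms total at most $K'/e$. The third has expectation at most $C\lambda\eta$.

When one of the events fails, we use $\|\nabla G\|\le C$. Taking $R=K'$ in (12), all remaining errors total at most $Cn^3m^2e^{-\ell}\le1/(nm)$. ∎

### B.4 Proof of Theorem 5

**Accuracy requires a large score.** We first show that some design of depth $T$ has

$$\mathbb E\|S_T\|>\sqrt m/100. \tag{14}$$

Suppose not. We may assume that predictions lie in $[-1,1]$. Make a uniformly random set of $\lceil n/2\rceil$ users informative.

Since $\mathbb E\theta_j^2=(1-e^{-2})/8>0.108$, for large $m$ we have $\mathbb E\|\theta\|\ge0.32\sqrt m$. Also $\|\theta\|\ge0.3\sqrt m$ except with probability $e^{-cm}$. When this holds, the instance is $5$-regular.

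Condition on user $i$ being informative. Consider a modified run in which she uses a null record during the protocol, but predicts from her true record $x_i$. This is a design with pool $[n]\setminus\{i\}$. It has depth $T$, because $\lfloor n/2\rfloor\ge Th$.

Given $v$, the pair $(u_i,x_i)$ is independent of $Z_T$. So the score of $(u_i,x_i,Z_T)$ has expected norm at most $\sqrt k+\sqrt m/100\le0.02\sqrt m$. Lemma 6 with $K=0$ gives $\theta'$, independent of this triple, with $\mathbb E\|\theta-\theta'\|\le0.02\sqrt m$.

By the symmetry of $\theta'$, we have $\mathbb E\|\widehat M_i-u_i\theta'\|\ge\mathbb E\|\theta'\|$. Hence $\mathbb E\|\widehat M_i-M_i\|^2\ge0.09m$ in the modified run.

By privacy, her expected squared error in the true run is at least $(0.09-4\delta)m/e\ge0.033m$. At least half of the users are informative, so $\mathbb E\|\widehat M-M\|_F^2\ge0.016nm$. Irregular instances contribute at most $4e^{-cm}nm$. This contradicts $0.1$-accuracy and proves (14).

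**The first term of (1).** By (14) and the first claim of Lemma 8, $\lambda\ge c\sqrt k$. That is, $d\ge c\sqrt k/\varepsilon$.

**The other two terms.** Let $g_0=\min\{\lambda,\sqrt{dk}\}$, so that $g_0\ge c$. Let $\Pi=C_1T\ell^2$ for a large constant $C_1$. Put $K_0=0$ and $K_t=\lambda g_0^{t-1}\Pi^t$ for $t\ge1$. This sequence is increasing. Suppose that $K_T\le\sqrt m/200$.

For $K=K_{t-1}$ with $t\le T$, we claim that the minimum in Lemma 8 is at most $CT\ell^2g_0$. This is clear if $g_0=\lambda$. Otherwise $g_0=\sqrt{dk}<\lambda\le d$, so $k\le g_0$. Also $\lambda\le\sqrt m$ and $K_{t-1}\le\sqrt m/g_0$. Hence

$$\lambda\sqrt p\le\sqrt k\le g_0,\qquad\lambda\sqrt p\,K_{t-1}\le d\sqrt k/g_0=\sqrt d\le g_0,$$

which proves the claim. For large $C_1$, it follows that $K'\le K_t$.

The view $Z_0$ is $(0,0)$-blind. By Lemmas 6 and 8 and induction, every design of depth $t$ has $\mathbb E(\|S_t\|-K_t)_+\le\eta_t$, where $\eta_0=0$ and $\eta_t=C\lambda\eta_{t-1}+1/(nm)$.

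In both cases for $g_0$, we have $C\lambda\le(\Pi g_0)^2$. Moreover, $(\Pi g_0)^{T-1}=K_T/(\Pi\lambda)\le\sqrt m$. Thus $\eta_T\le Tm/(nm)\le1$, and $\mathbb E\|S_T\|\le\sqrt m/200+1$. This contradicts (14).

Therefore $\lambda g_0^{T-1}\ge\sqrt m/(200\Pi)^T$. Using $g_0\le\lambda$ and $g_0\le\sqrt{dk}$ in turn, we get

$$d\ge\frac{m^{1/(2T)}}{200\Pi\,\varepsilon},\qquad d\ge\frac1{(200\Pi)^2}\Big(\frac m{\varepsilon^2k^{T-1}}\Big)^{\frac1{T+1}} .$$

Since $n=dm/k$, the theorem follows. ∎

## C Proof of Theorem 9

Let $v$ be uniform on $\{\pm1\}^m$, and let $v^j$ be $v$ with coordinate $j$ flipped. We use two facts about functions $f=\sum_Jc_Jv_J$ on the cube (O'Donnell, 2014):

- *Hypercontractivity:* $\|f\|_q^2\le\sum_J(q-1)^{|J|}c_J^2$ for $q\ge2$.
- *The logarithmic Sobolev inequality:* $\mathrm{Ent}(f^2)\le\frac12\sum_j\mathbb E(f(v)-f(v^j))^2$.

Informative users have rows $u_iv$ and null users have rows $0$. All ratings are exact. Informative records then have the law $P_\theta$ with $\theta=v$, so the expansion (7) still applies.

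A *configuration of depth $t$* is a fixed set $A$ of informative users and a partition of all users into blocks. One block must contain $A$ and at least $th$ null users. The view $Z_t$ lists $z_0$ and all block sums up to round $t$.

Let $\mathbb P_v$ be the law of $Z_t$. For $A'\subseteq A$, let $\mathbb P_{v,j,A'}$ be its law when the users in $A'$ use $v^j$ in place of $v$. Let $\mathrm{Hel}$ denote the $L^2$ distance between square roots of densities. Define

$$D_t=\max_{\text{depth }t}\ \sum_j\max_{A'\subseteq A}\mathbb E_v\,\mathrm{Hel}^2(\mathbb P_v,\mathbb P_{v,j,A'}).$$

Then $D_0=0$. Apply the logarithmic Sobolev inequality to the square root of the likelihood, and take $A'=A$. This bounds the mutual information: $I(v;Z_t)\le D_t/2$.

**One hybrid step.** Switch the users of $A'$ to $v^j$ one at a time. Consider the step from $A''$ to $A''\cup\{i\}$. Form a new block $H$ from $i$ and $h-1$ fixed null users of her block. Revealing its sums can only increase $\mathrm{Hel}$.

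Making $i$ null gives a configuration of depth $t-1$. Denote its laws by $\mathbb Q_v$ and $\mathbb Q_{v,j,A''}$.

As in Appendix B.3, the likelihood factors. The likelihood ratio between $x_i=x$ and a null record is therefore a function of $U=(z_{<t},w_{\le t})$, and it does not depend on $v$, $j$ or $A''$. Truncate it to $[e^{-\varepsilon},e^\varepsilon]$ to get $\widetilde L(x)$, with the value $1$ when the denominator vanishes.

Put $F(v)=\mathbb E_{x\sim P_v}\widetilde L(x)$ and $\Delta_j=F(v)-F(v^j)$. Item $j$ is observed with probability $p$, so $|\Delta_j|\le4\varepsilon p$.

By privacy, the two hybrid laws are within $L^1$ distance $2\delta$ of $F(v)\,\mathbb Q_{v,j,A''}$ and $F(v^j)\,\mathbb Q_{v,j,A''}$, respectively. We have $F\ge1/e$, and $\mathrm{Hel}^2$ is at most the $L^1$ distance. So the Hellinger distance between the two hybrids is at most

$$2\sqrt{2\delta}+\|\Delta_j\|_{L^2(\mathbb Q_{v,j,A''})}\le2\sqrt{2\delta}+\|\Delta_j\|_{L^2(\mathbb Q_v)}+4\varepsilon p\,\mathrm{Hel}(\mathbb Q_v,\mathbb Q_{v,j,A''}).$$

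The last distance need only be taken between the laws of $U$. Under both laws, $U$ is obtained from the $(t-1)$-round view by the same randomized map. So it is at most the distance between those views.

Sum over at most $n$ steps, apply the Cauchy–Schwarz inequality, and sum over $j$. With $\Psi=\sum_j\Delta_j^2$, this gives

$$D_t\le Cn^2\big(m\delta+\max\mathbb E_{\mathbb Q}\Psi+\varepsilon^2p^2D_{t-1}\big), \tag{15}$$

where the maximum is over configurations and users $i$.

**Bounding $\Psi$.** Fix $U$ and let $v$ be uniform. By (7), $|\Delta_j|=2|\sum_{J\ni j}c_Jv_{J\setminus j}|$, with $|J|$ even. For $2\le q\le1/(2p)$, hypercontractivity gives

$$\|\Psi\|_{q/2}\le4\sum_{|J|\ge2}|J|\,q^{|J|-1}c_J^2\le32\,q\,\varepsilon^2p^2 .$$

For larger $q$, we have $\Psi\le16m\varepsilon^2p^2\le32kq\,\varepsilon^2p^2$. Hence $\mathbb E_v\exp\big(\Psi/(Ck\varepsilon^2p^2)\big)\le2$.

Apply the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ to the joint and product laws of $(v,U)$. This gives

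$$\mathbb E_{\mathbb Q}\Psi\le Ck\varepsilon^2p^2\,(1+I(v;U))\le Ck\varepsilon^2p^2\,(1+D_{t-1}).$$

Since $Cn^2m\delta\le1/T$, inequality (15) yields $1+D_T\le e\,(1+Ck\varepsilon^2d^2)^T$.

**Conclusion.** Take $|A|=\lceil n/2\rceil$, and suppose $D_T\le m/10$. For $i\in A$, consider the modified run of Appendix B.4. There,

$$I(v;u_i,x_i,Z_T)\le k\log2+D_T/2\le m/10 .$$

The coordinates of $v$ are independent, so Pinsker's inequality gives

$$\sum_j\mathbb E\big(\mathbb E[v_j\mid u_i,x_i,Z_T]\big)^2\le m/5 .$$

Her expected squared error is thus at least $0.8m$ in the modified run. By privacy, it is at least $(0.8-4\delta)m/e$ in the true run. This contradicts $0.1$-accuracy.

Hence $(1+Ck\varepsilon^2d^2)^T\ge m/(10e)$. For $T\le\log m$ and large $m$, this forces $k\varepsilon^2d^2\ge c\,m^{1/T}$. Substituting $d=nk/m$ proves the theorem. ∎
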